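# SELF-NORMALIZED TRACY–WIDOM LAWS FOR HEAVY-TAILED RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

Consider a Wigner matrix, or a data matrix with proportional dimensions, whose entries are independent and identically distributed. The classical Tracy–Widom law for its largest eigenvalue or singular value requires tails of order $o(t^{-4})$. We remove this requirement by a self-normalization that rescales the (symmetrized) matrix and alters only its diagonal. The largest eigenvalue then has a Tracy–Widom limit, with distribution-free centering and scaling, in two cases. In the first, the entries have mean zero and a finite $(2+\delta)$th moment. In the second, they are symmetric and in the Feller class, which contains every symmetric stable law and allows an infinite mean. In the first case the tail approximation has vanishing relative error for $0\le x\le c(\log n)^{2/3}$, and this order cannot be improved in general. In the second case the associated test detects rank-one sign signals above the Baik–Ben Arous–Péché threshold.

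*AMS subject classifications.* Primary 60B20, 60F05; secondary 60F10, 62H15.

*Key words and phrases.* Self-normalization, Tracy–Widom law, heavy tails, Feller class, Cramér-type moderate deviation, Bethe Hessian.

## 1. Introduction

Let $X$ be a real random variable with $P(X\ne0)>0$. Let $\mathbf X$ be a symmetric $n\times n$ matrix whose entries $X_{ij}$, $\{i,j\}\in\mathcal E$, are independent copies of $X$, and whose other entries vanish. We treat two sets of pairs $\mathcal E$ together.

**(W)** *Wigner matrices.* Here $\mathcal E$ contains all pairs $i\ne j$. Put $\rho=n-1$ and $\tau=n^{2/3}$.

**(C)** *Sample covariance matrices.* Here $n=n_1+n_2$, the ratio $n_1/n_2$ has a limit in $(0,\infty)$, and $\mathcal E$ contains the pairs $i\le n_1<j$. Thus $\lambda_{\max}(\mathbf X)$ is the largest singular value of an $n_1\times n_2$ data matrix. Put $\rho=(n_1n_2)^{1/2}$ and $\tau=(n_1n_2)^{1/6}(\sqrt{n_1}+\sqrt{n_2})^{2/3}$.

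For Gaussian entries, the fluctuations of $\lambda_{\max}(\mathbf X)$ are described by the distribution function $F_1$ of Tracy and Widom (1996); see Johnstone (2001) for (C). When $EX=0$ and $EX^2=1$, Lee and Yin (2014) and Ding and Yang (2018) proved that the same limit theorem holds if and only if
$$t^4P(|X|>t)\to0\qquad\text{as }t\to\infty. \tag{1.1}$$
For regularly varying tails of index below four, the largest entries determine the largest eigenvalues [Soshnikov (2004), Auffinger, Ben Arous and Péché (2009)].

For sums, a similar obstacle is overcome by self-normalization. Cramér's theorem needs exponential moments. Jing, Shao and Wang (2003) showed that $2+\delta$ moments give a Cramér-type theorem for $\sum X_i/(\sum X_i^2)^{1/2}$. Their proof replaces the ratio by $2b\sum X_i-b^2\sum X_i^2$ with a nonrandom $b$, and uses the fact that one observation, however large, has a bounded effect on the ratio. We ask whether self-normalization can free the Tracy–Widom law from (1.1) in the same way.

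The obvious candidate is the sample correlation matrix, in which each row is divided by its norm. It obeys the Tracy–Widom law for light tails [Bao, Pan and Zhou (2012), Pillai and Yin (2012)]. However, its extreme eigenvalues undergo phase transitions as the tails become heavier [Li et al. (2026)]. For infinite variance even its limiting spectral distribution depends on the tail index [Heiny and Yao (2022)].

We therefore start from the quadratic expression rather than from the ratio. Set
$$\phi(a)=\frac{\sqrt{1+4a^2}-1}{2},\qquad \psi(a)=\frac{2a}{1+\sqrt{1+4a^2}}.$$
With $w=\psi(a)\in(-1,1)$ we have
$$a=\frac{w}{1-w^2},\qquad \phi(a)=\frac{w^2}{1-w^2}. \tag{1.2}$$
Define the population scale $B_n>0$ and the sample scale $V_n>0$ by
$$\rho\,E\psi^2(X/B_n)=1,\qquad \frac{\rho}{|\mathcal E|}\sum_{e\in\mathcal E}\psi^2(X_e/V_n)=1. \tag{1.3}$$
The left sides are strictly decreasing in the scale. So $B_n$ exists for large $n$, and $V_n$ exists whenever more than $|\mathcal E|/\rho$ of the $X_e$ are nonzero. The *self-normalized largest eigenvalue* is
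$$T_n=\tau\bigl\{\lambda_{\max}(\mathbf X/V_n-\mathbf D)-1\bigr\},\qquad \mathbf D=\operatorname{diag}\Bigl(\sum_j\phi(X_{ij}/V_n)\Bigr), \tag{1.4}$$
with $T_n=0$ if $V_n$ does not exist. This statistic is scale invariant and has no tuning parameter. No off-diagonal entry is truncated or transformed. Since $\phi(a)\approx a^2$ for small $a$, the matrix in (1.4) is close to $b\mathbf X-b^2\operatorname{diag}(\sum_jX_{ij}^2)$, $b=1/V_n$, when the tails are light.

We prove that $T_n$ has the limit $F_1$ if $X$ has mean zero and $2+\delta$ moments, and also if $X$ is symmetric and in the Feller class. The function $\phi$ is chosen so that
$$\begin{pmatrix}1+\phi(a)&-a\\-a&1+\phi(a)\end{pmatrix}^{-1}=\begin{pmatrix}1&\psi(a)\\ \psi(a)&1\end{pmatrix}.$$
An entry of any size thus has a bounded effect on this inverse and no effect on its diagonal.

The matrix $I+\mathbf D-\mathbf X/V_n$ is a weighted Bethe Hessian in the sense of Watanabe and Fukumizu (2009) and Saade, Krzakala and Zdeborová (2014). Stephan and Zhu (2025) and Dong and McKenzie (2026) study the Bethe Hessian as a tool for community detection in sparse graphs. Two other related results are the edge universality of random regular graphs [Huang, McKenzie and Yau (2024)] and the convergence of the spectral radius of non-Hermitian matrices under two moments [Bordenave, Chafaï and García-Zelada (2022)].

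Our proof is a Lindeberg comparison with a matrix of random signs. We borrow the use of cutoffs from Tao and Vu (2011), Green function comparison from Erdős, Yau and Yin (2012), and the interpolation from Knowles and Yin (2017). The comparison here is one-sided, and the cutoffs are chosen so that they control their own increments. As a result, no local law for the heavy-tailed matrix is needed. For stable entries the local structure survives in the limit, and one cutoff has to move along the solution of a Riccati equation.

Section 2 states the results, and Section 3 applies them to testing. Section 4 reduces the theorems to two propositions. These are proved in Sections 6 and 7, after the lemmas of Section 5.

## 2. Main results

All statements hold in both cases (W) and (C).

**THEOREM 2.1.** *Let $EX=0$ and $E|X|^{2+\delta}<\infty$, where $0<\delta\le1$. There is $c=c(\delta)>0$ such that, for every fixed $x_0$,*
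$$\sup_{x\ge x_0}|P(T_n\le x)-F_1(x)|=O(n^{-c}). \tag{2.1}$$

For symmetric entries, neither a variance nor a mean is needed.

**THEOREM 2.2.** *Let $X$ be symmetric and in the Feller class, that is,*
$$\limsup_{t\to\infty}\frac{t^2P(|X|>t)}{EX^2I_{\{|X|\le t\}}}<\infty. \tag{2.2}$$
*Then $P(T_n\le x)\to F_1(x)$ for every $x$.*

Recall that $F_1$ has a bounded density and that
$$1-F_1(x)=\exp\{-(2/3+o(1))x^{3/2}\}\qquad\text{as }x\to\infty. \tag{2.3}$$
The next result finds the order of the Cramér-type range.

**THEOREM 2.3.** *Under the assumptions of Theorem 2.1, there is $c=c(\delta)>0$ such that*
$$\frac{P(T_n>x)}{1-F_1(x)}\to1\qquad\text{uniformly in }0\le x\le c(\log n)^{2/3}. \tag{2.4}$$
*If also $P(X>t)\ge t^{-\alpha}$ for some $\alpha$ and all large $t$, then the ratio tends to infinity at $x=C(\log n)^{2/3}$ for some $C<\infty$.*

**REMARK 2.1.** Condition (2.2) holds in the domain of attraction of every stable law of index in $(0,2]$. A self-normalized sum, by contrast, is asymptotically standard normal only in the domain of attraction of the normal law [Giné, Götze and Mason (1997)]. For symmetric entries, the Tracy–Widom limit of $T_n$ is therefore more widely valid than the normal limit of Student's statistic.

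**REMARK 2.2.** We do not treat asymmetric laws without $2+\delta$ moments, and we do not claim that (2.2) is necessary.

## 3. An application to the largest root test

By Theorems 2.1 and 2.2, rejecting when $T_n$ exceeds a quantile of $F_1$ gives a test of pure noise with asymptotically exact level. We now show that the diagonal correction does not erase a signal. The proof uses a few estimates from Section 4.

**THEOREM 3.1.** *Let $X$ satisfy the assumptions of Theorem 2.2. Fix $\mu>1$ and let $\sigma_1,\dots,\sigma_n$ be any signs. If $T_n$ is computed from the data*
$$X_{ij}+\mu B_n\sigma_i\sigma_j/\rho,\qquad\{i,j\}\in\mathcal E,$$
*then $T_n\to\infty$ in probability.*

The signal has norm $\mu B_n$, and $B_n^2\sim\rho EX^2$ when the variance is finite. So $\mu=1$ is the threshold above which the ordinary largest eigenvalue detects the signal in Gaussian noise [Baik, Ben Arous and Péché (2005), Benaych-Georges and Nadakuditi (2011, 2012)].

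**PROOF.** By symmetry the law of $T_n$ does not depend on the signs. We may therefore take them to be fair, independent, and independent of the noise. Let $H=H(1)$ be the noise matrix of Section 4, and put
$$G=(H-\mathrm in^{-2/3})^{-1},\qquad G'=(H+n^{-2/5})^{-1}.$$
We use (4.6), with $\varepsilon=10^{-3}$. With probability tending to one, $G'$ exists and
$$\|G'\|_{HS}^2\le\|G\|_{HS}^2=n^{2/3}\sum_a\operatorname{Im}G_{aa}=O_P(n^{4/3+3\varepsilon}).$$
The resolvent identity gives $\sum_a|G'_{aa}-G_{aa}|\le2n^{-2/5}\|G\|_{HS}^2$. Hence $\sum_a|G'_{aa}-1|=o_P(n)$.

Up to $O(1/n)$ in norm, the signal divided by $B_n$ is $S=\mu(uu^T-u'u'^T)$. Here $u$ is a unit vector, $u'\perp u$, and $u'=0$ in case (W). The $a$th coordinates of $u$ and $u'$ are $\sigma_a$ times nonrandom numbers of size $O(n^{-1/2})$. Taking means and variances over the signs, we get $u^TG'u\to1$ and $u'^TG'u\to0$ in probability. With $f=G'u$,
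$$f^T(H+n^{-2/5}-S)f\to1-\mu<0.$$
So $\lambda_{\min}(H-S)<-n^{-2/5}$ with probability tending to one.

The signal changes each weight by $O(1/n)$, and hence changes $\hat\nu^{1/2}$ by $O(n^{-1/2})$. Thus (4.9) remains true. By (4.10) and $|\phi'|\le2|\psi|$, the observed matrix $(I+\mathbf D-\mathbf X/V_n)/\hat t$ differs from $H-S$ by $O_P(n^{-9/20}\log n)$ in norm. Therefore $P(T_n\ge\tau n^{-2/5}/2)\to1$. □

## 4. Proof of the main results

From now on $n$ is large, $A$ denotes constants that do not depend on $n$, and $\eta=n^{-2/3}$. For $e=\{i,j\}$ and $|w|<1$, let $h_e(w)$ be the $n\times n$ matrix that equals
$$\frac1{1-w^2}\begin{pmatrix}w^2&-w\\-w&w^2\end{pmatrix}$$
on $\{i,j\}^2$ and vanishes elsewhere. For weights $\mathbf w=(w_e)$ put
$$H(\mathbf w)=I+\sum_{e\in\mathcal E}h_e(w_e),\qquad \ell(\mathbf w)=\lambda_{\min}(H(\mathbf w))/\eta .$$
By (1.2), $T_n=-\tau\lambda_{\min}(H(\mathbf w))$ when $w_e=\psi(X_e/V_n)$.

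We first let the $w_e$ be independent copies of a variable $w\in(-1,1)$, whose law may depend on $n$. Assume that
$$\rho Ew^2=1+O(n^{-2/5}) \tag{4.1}$$
and that one of the following conditions holds:

**(a)** $n|Ew|+nE|w|^3=O(n^{-\delta/2})$;

**(b)** $w$ is symmetric and $\lim_{\vartheta\downarrow0}\limsup_n nP(|w|>1-\vartheta)=0$.

Since $|w|^3\le(1-\vartheta)w^2+\vartheta I_{\{|w|>1-\vartheta\}}$, in either case there is a fixed $\beta\in(0,1/3)$ with
$$\rho E|w|^3\le1-3\beta. \tag{4.2}$$
Put $\varepsilon=\delta/1000$ under (a) and $\varepsilon=1/1000$ under (b). The letter $c$ denotes positive constants that depend only on $\varepsilon$.

Let $v$ be the two-valued variable with $v^2=Ew^2$ and $Ev=Ew$, and let $\mathbf v=(v_e)$ consist of independent copies of $v$.

**PROPOSITION 4.1.** *With probability $1-O(n^{-c})$, every entry of $(H(\mathbf v)-\mathrm i\eta)^{-1}-I$ has modulus at most $n^{-1/3+\varepsilon}$. For fixed $x_0$,*
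$$\sup_{x\ge x_0}|P(-\tau\lambda_{\min}(H(\mathbf v))\le x)-F_1(x)|=O(n^{-c}). \tag{4.3}$$

**PROPOSITION 4.2.** *Uniformly in $|x|\le n^\varepsilon$,*
$$P(\ell(\mathbf w)>x)\ge P(\ell(\mathbf v)\ge x+n^{-\varepsilon})-o(1), \tag{4.4}$$
$$P(\ell(\mathbf w)<x+n^{-\varepsilon})\ge P(\ell(\mathbf v)\le x)-o(1). \tag{4.5}$$
*Under* (a) *the errors are $O(n^{-c})$. Moreover, with $G=(H(\mathbf w)-\mathrm i\eta)^{-1}$,*
$$P(\ell(\mathbf w)>-n^\varepsilon)\to1,\qquad\sum_a|G_{aa}-1|^2=O_P(n^{1/3+6\varepsilon}). \tag{4.6}$$

We have $\tau\eta\asymp1$. Using monotonicity and (2.3) for large $x$, we obtain from the two propositions
$$\sup_{x\ge x_0}|P(-\tau\lambda_{\min}(H(\mathbf w))\le x)-F_1(x)|=\begin{cases}O(n^{-c})&\text{under (a)},\\ o(1)&\text{under (b)}.\end{cases} \tag{4.7}$$

**PROOF OF THEOREMS 2.1 AND 2.2.** Let $J=[1-n^{-2/5},1+n^{-2/5}]$. Put
$$w_e(t)=\psi(tX_e/B_n),\qquad H(t)=H(\mathbf w(t)),\qquad T(t)=-\tau\lambda_{\min}(H(t)).$$
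Then $T_n=T(\hat t)$ with $\hat t=B_n/V_n$. Differentiating (1.2) gives
$$t\,w'(t)=w(t)\frac{1-w^2(t)}{1+w^2(t)}. \tag{4.8}$$
So $|w(t)|$ lies between $|w(1)|$ and $t|w(1)|$, and (4.1) holds for $t\in J$.

In Theorem 2.1 we have $B_n^2\sim\rho EX^2$. Both $|\psi(a)-a|$ and $|\psi(a)|^3$ are at most $|a|^{2+\delta}$. This gives (a) for $t\in J$.

In Theorem 2.2, let $U(b)=E\min(X^2/b^2,1)$. By (2.2), there is $\alpha>0$ such that, for almost all large $b$,
$$-bU'(b)=2b^{-2}EX^2I_{\{|X|\le b\}}\ge\alpha U(b).$$
Also $nU(B_n)\le A$, because $\psi^2(a)\asymp\min(a^2,1)$. Hence $nP(|X|>kB_n)\le nU(kB_n)\le Ak^{-\alpha}$ for $k\ge1$. This gives (b) for $t\in J$.

Thus (4.7) applies to $T(t)$ at the center and at the endpoints of $J$. It remains to pass to $\hat t$.

The function $\hat\nu(t)=\rho|\mathcal E|^{-1}\sum_ew_e^2(t)$ is increasing, and $\hat\nu(\hat t)=1$. On $J$ its variance is $O(1/n)$. Its mean $\nu$ satisfies $\nu(1)=1$ and, by (4.8) and (4.2), $t\nu'(t)\ge\rho E(w^2-|w|^3)\ge\beta$. Chebyshev's inequality at $t=1\pm n^{-9/20}$ yields
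$$P(V_n\text{ exists and }|\hat t-1|\le n^{-9/20})=1-O(n^{-1/10}). \tag{4.9}$$

Next write $H(t)/t=\operatorname{diag}(k_a(t))-\mathbf X/B_n$. By (1.2) and (4.8),
$$k_a'(t)=t^{-2}\Bigl(-1+\sum_b\frac{w_{ab}^2(t)}{1+w_{ab}^2(t)}\Bigr).$$
Since $E\exp\{\sum_bw_{ab}^2(1)\}\le A$, with probability $1-O(1/n)$ we have
$$|k_a'(t)|+|k_a''(t)|\le A\Bigl(1+\sum_bw_{ab}^2(1)\Bigr)\le A\log n\qquad\text{for all }a\text{ and }t\in J. \tag{4.10}$$
On this event $T(t)/t$ is within $An^{-2/15}\log n$ of the convex function
$$\Theta(t)=\tau\lambda_{\max}\bigl(\mathbf X/B_n-\operatorname{diag}(k_a(1)+(t-1)k_a'(1))\bigr),\qquad t\in J.$$

By (4.7), outside an event of probability $O(n^{-c})$ or $o(1)$, respectively, $\Theta\le n^{1/40}$ at both endpoints of $J$. Put $s=n^{2/5}|\hat t-1|\le n^{-1/20}$. Convexity gives
$$(1+s)T(1)-n^{-1/40}\le\Theta(\hat t)\le(1-s)T(1)+n^{-1/40}.$$
So for $x_0\le x\le n^{1/40}$, the inequality $T(1)\le x-An^{-1/40}$ implies $T_n\le x$, and $T(1)>x+An^{-1/40}$ implies $T_n>x$. Both theorems now follow from (4.7), with larger $x$ handled by monotonicity. □

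**PROOF OF THEOREM 2.3.** Relation (2.4) follows from (2.1) and (2.3).

For the second claim, fix a set $\mathcal U$ of $k$ indices that contains at least $k^2/4$ pairs of $\mathcal E$. The event that $X_e>2B_n$ for all these pairs has probability at least $n^{-C'}$, where $C'=C'(k)$. Given this event, with probability at least $1/2$,
$$1/2\le\hat t\le2\qquad\text{and}\qquad\sum_{i\in\mathcal U,\,j\notin\mathcal U}X_{ij}^2/B_n^2\le Ak.$$
Indeed, the conditioning changes $\hat\nu$ by $O(1/n)$, and the second bound follows from Markov's inequality.

Now $\phi(a)\le a^2$ for all $a$, and $\phi(a)-a\le-1/3$ for $a\ge1$. Therefore
$$\mathbf 1_{\mathcal U}^TH(\hat t)\mathbf 1_{\mathcal U}\le Ak-k^2/6\le-k$$
if $k$ is large. Hence $P(T_n\ge\tau)\ge n^{-C'}/2$, and (2.3) completes the proof. □

## 5. Preliminary lemmas

This section is deterministic. Fix $L\ge2$ and $0<\vartheta\le1/4$. The constants implied by $\lesssim$ and $O(\cdot)$ may depend on $L$ and $\vartheta$. *The constants written $A$ do not.* Put
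$$1/p=1/3-2\varepsilon,\qquad\Lambda=n^{1/3-3\varepsilon}.$$
Then $3<p<3.02$ and $\Lambda^p=n^{1-p\varepsilon}$.

The adjacency matrix of $\mathcal E$ has exactly one positive eigenvalue, namely $\rho$. Let $(m_a)$ be the corresponding positive eigenvector with $\sum m_a^2=n$. Then $1/A\le m_a\le A$, and for all real $y_a$,
$$2\sum_{\{i,j\}\in\mathcal E}y_iy_j\le\frac\rho n\Bigl(\sum_am_ay_a\Bigr)^2. \tag{5.1}$$
For $\mathbf x\in\mathbb C^n$ put $\|\mathbf x\|=(\sum_bm_b|x_b|^p)^{1/p}$.

For a real symmetric matrix $H$, let $G(\zeta)=(H-\zeta)^{-1}$ and $K(\zeta)=G(\zeta)-I$. We omit the argument when $\zeta=\mathrm i\eta$, and write $G_a$ for the $a$th row. Define
$$u_a=\|G_a\|,\qquad s_a^4=u_a^4+\Lambda^2|K_{aa}|^2,\qquad Y_1=\frac1n\sum_am_au_a^p,\qquad Y_2=\frac1n\sum_as_a^4,$$
$$g_{ab}=|G_{ab}|+n^{-2/5}u_au_b,\qquad r_{ab}=n^{-1/3+9\varepsilon}s_as_b .$$

To count eigenvalues we use
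$$f(t)=\frac{2\operatorname{arccot}t-\operatorname{arccot}(t/2)}{\pi}=\frac6\pi\int_t^\infty\frac{ds}{(1+s^2)(4+s^2)}.$$
This function is positive and decreasing, $f(0)=1/2$, and $f(t)\le t^{-3}$ for $t>0$. For $|x|\le n^\varepsilon$ put $\zeta_l=\eta(x+\mathrm iln^{-3\varepsilon})$, $l=1,2$. With $\lambda_k$ the eigenvalues of $H$, let
$$Z_x=\sum_kf\bigl(n^{3\varepsilon}(\lambda_k/\eta-x)\bigr)=\frac1\pi\operatorname{Im}\sum_k\{\log(\lambda_k-\zeta_2)-2\log(\lambda_k-\zeta_1)\}. \tag{5.2}$$
Write $Z_*=Z_{-n^\varepsilon}$, and define
$$\mathcal G_k=\{H:\ Y_1\le k/\beta,\ Y_2\le2kL,\ Z_*\le k/8\},\qquad k=1,2,3.$$

**LEMMA 5.1.** (i) *If $\lambda_{\min}(H)\le x\eta$, then $Z_x\ge1/2$. If $\lambda_{\min}(H)\ge(x+n^{-\varepsilon})\eta$ and $Y_2\le6L$, then $Z_x\lesssim n^{-\varepsilon}$.*

(ii) *Let $H\in\mathcal G_3$. Then $1\lesssim s_a\lesssim n^{1/4}$, and*
$$|K_{aa}(\zeta)|\le r_{aa},\qquad|G_{ab}(\zeta)-\operatorname{Re}G_{ab}|\le r_{ab}\qquad\text{for }\zeta\in\{\mathrm i\eta,\zeta_1,\zeta_2\}, \tag{5.3}$$
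$$g_{ab}\le1+r_{aa}+r_{bb}, \tag{5.4}$$
$$\sum_bm_bg_{ab}^p\le(1+O(n^{-c}))u_a^p,\qquad\sum_bg_{ab}^2\lesssim n^{1-2/p-\varepsilon}s_a^2,\qquad\sum_{a,b}g_{ab}^4\le An. \tag{5.5}$$

**PROOF.** Ward's identity gives
$$\sum_b|G_{ab}|^2=\operatorname{Im}K_{aa}/\eta\le s_a^2/(\Lambda\eta)=n^{1-2/p-\varepsilon}s_a^2. \tag{5.6}$$

(i) The first claim is clear. If $t-x\ge n^{-\varepsilon}$, then $f(n^{3\varepsilon}(t-x))\lesssim n^{-4\varepsilon}/(1+t^2)$. Also $\sum_k(1+\lambda_k^2/\eta^2)^{-1}=\eta^2\sum_{a,b}|G_{ab}|^2\lesssim n^{3\varepsilon}$ by (5.6). The second claim follows.

(ii) Either $|G_{aa}|\ge1/2$ or $|K_{aa}|\ge1/2$, so $s_a\gtrsim1$. The upper bound comes from $Y_2\le6L$.

By (i), $\lambda_{\min}(H)>-n^\varepsilon\eta$. Thus $G(\zeta_0)$ is positive definite for $\zeta_0=-2n^\varepsilon\eta$. Consider the identity
$$G(\zeta)-G=(\zeta-\mathrm i\eta)\,G\,\{I+(\zeta-\mathrm i\eta)G(\zeta)\}\,G.$$
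Together with (5.6), it shows that for $\zeta\in\{-\mathrm i\eta,\zeta_0,\zeta_1,\zeta_2\}$,
$$|G_{ab}(\zeta)-G_{ab}|\lesssim n^{5\varepsilon}s_as_b/\Lambda=n^{-\varepsilon}r_{ab}.$$
This proves (5.3). It also proves (5.4), because $2|G_{ab}(\zeta_0)|\le G_{aa}(\zeta_0)+G_{bb}(\zeta_0)$ and $2r_{ab}\le r_{aa}+r_{bb}$.

The first two bounds in (5.5) follow from Minkowski's inequality and (5.6). By (5.4), $\sum g_{ab}^4\le A\sum_au_a^p(1+r_{aa}^{4-p})$. As $r_{aa}\lesssim n^{-1/15}s_a$, this is at most $AnY_1+o(n)$. □

**LEMMA 5.2.** *Let $H\in\mathcal G_k$ with $k\le2$, and let $|w|\le n^{-9/20}$. When $H$ is replaced by $H\pm h_e(w)$, the quantities $u_a,s_a,g_{ab}$ change by factors $1+O(n^{-c})$, and $Z_x$ changes by $O(n^{-c})$. In particular, $H\pm h_e(w)\in\mathcal G_{k+1}$.*

**PROOF.** The perturbation has norm $O(n^{-9/20})$. The entries of $G$, $G(\zeta_1)$ and $G(\zeta_2)$ are $O(n^{1/4})$, and $|G_{ai}|\lesssim u_a$. By Woodbury's formula, $G_{ab}$ changes by $O(n^{-9/20}u_au_b)$, and $G_a$ changes by a vector of norm $O(n^{-1/5}u_a)$. This proves the claims for $u_a$, $s_a$ and $g_{ab}$.

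Along the segment joining the two matrices, $\det(H-\zeta_l)$ changes by a factor $1+O(n^{-1/5})$. The claim for $Z_x$ follows from (5.2). □

The next lemma is where the form of $\phi$ is used. The expansion parameter in it is $wK$ rather than $wG$, so it can be small even when $w$ is not.

**LEMMA 5.3.** *Let $e=\{i,j\}$, $|w|<1$ and $\operatorname{Im}\zeta>0$. With all resolvents taken at $\zeta$, put*
$$\Delta=(1-wK_{ij})^2-w^2K_{ii}K_{jj}.$$
*Then $\det(H+h_e(w)-\zeta)=\det(H-\zeta)\,\Delta/(1-w^2)$, and*
$$(H+h_e(w)-\zeta)^{-1}=G+t_1M+t_2N, \tag{5.7}$$
*where $t_1=w(1-wK_{ij})/\Delta$, $t_2=w^2/\Delta$ and*
$$M_{ab}=G_{ai}G_{jb}+G_{aj}G_{ib},\qquad N_{ab}=K_{jj}G_{ai}G_{ib}+K_{ii}G_{aj}G_{jb}.$$

**PROOF.** Let $w\ne0$. Write $h$ and $G_{ee}$ for the $2\times2$ blocks on $\{i,j\}$. Then $\det h=-w^2/(1-w^2)$ and
$$h^{-1}+G_{ee}=\begin{pmatrix}K_{ii}&K_{ij}-1/w\\K_{ij}-1/w&K_{jj}\end{pmatrix}.$$
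The determinant lemma and Woodbury's formula give the two assertions. □

We regard $\mathbb C^n$ as a real vector space when differentiating.

**LEMMA 5.4.** *Let $Q(\mathbf x)=\|\mathbf x\|^l$ with $l\in\{p,4\}$. For $k\le3$, the $k$th derivative of $Q$ at $\mathbf x$ has norm at most $A\|\mathbf x\|^{l-k}$. The remainder $R(\mathbf d)$ of the cubic Taylor expansion of $Q(\mathbf x+\mathbf d)$ satisfies*
$$|R(\mathbf d)|\le A(\|\mathbf x\|^{l-p}\|\mathbf d\|^p+\|\mathbf d\|^l).$$
*When $l=p$, we also have*
$$R(\mathbf d)+R(-\mathbf d)\le2\|\mathbf d\|^p. \tag{5.8}$$

**PROOF.** For $l=p$, the first two claims follow from Hölder's inequality and the $(p-3)$-Hölder continuity of the third derivative of $|x|^p$. For $l=4$, compose with $y\mapsto y^{4/p}$ when $\|\mathbf d\|\le\|\mathbf x\|/2$. Otherwise every term is at most $A\|\mathbf d\|^4$.

It suffices to prove (5.8) for one coordinate. Since $|x|^p$ is a constant multiple of $\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm i\theta}x)|^p\,d\theta$, we may take $x$ and $d$ real. The function $y^{(p-2)/2}$ is concave and subadditive, so
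$$|x+t|^{p-2}+|x-t|^{p-2}\le2(x^2+t^2)^{(p-2)/2}\le2|x|^{p-2}+2|t|^{p-2}.$$
Multiply by $p(p-1)$ and integrate twice in $t$. □

**LEMMA 5.5.** *Let $\Psi:\mathbb R^4\to[0,1]$ have derivatives up to order four bounded by $A$. Suppose that for $|w|<1$,*
$$F(w)=F(0)+\sum_{k=1}^3c_kw^k+R(w),\qquad|c_k|\le a^k,\qquad|R(w)|\le b|w|^p.$$
*Let $\Pi$ be the cubic Taylor polynomial of $w\mapsto\Psi(F(0)+\sum c_kw^k)$. Then*
$$|\Psi(F(w))-\Pi(w)-\nabla\Psi(F(0))\cdot R(w)|\le A|w|^p\{\min(a^4,a^p)+\min(b^{4/3},b)\}.$$

**PROOF.** Put $a'=a|w|$ and $b'=b|w|^p$. If $a',b'\le1$, Taylor's formula bounds the left side by $A(a'^4+a'b'+b'^2)\le A(a'^4+b'^{4/3})$. Otherwise the left side is at most $A(1+a'^3+b')$. In both cases it is at most $A\{\min(a'^4,a'^p)+\min(b'^{4/3},b')\}$, which implies the claim. □

## 6. Proof of Proposition 4.1

Write $v_e=\bar vS_e$, where $\bar v=(Ew^2)^{1/2}$ and the signs $S_e$ have mean $\mu=Ew/\bar v$. Under (b), $\mu=0$. Under (a), $n\mu^2=O(n^{-\delta})$, and we remove the bias by the second moment argument used for spiked models [see Perry et al. (2018)].

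Replace $S_{ij}$ by $\sigma_i\sigma_jS_{ij}$, where the $\sigma_a$ are independent fair signs. This changes neither the eigenvalues of $H(\mathbf v)$ nor the $|K_{ab}|$. With respect to the uniform law on signs, the new array has a density whose second moment is
$$E\prod_{\{i,j\}\in\mathcal E}(1+\mu^2\sigma_i\sigma_j)\le E\exp\Bigl\{\frac{\mu^2}2\Bigl(\sum_a\sigma_a\Bigr)^2\Bigr\}\le(1-n\mu^2)^{-1/2}.$$
At a cost of $O(n^{-\delta/2})$ in total variation, we may thus assume $\mu=0$.

Let $W=(S_{ij})/\sqrt\rho$, with zeros outside $\mathcal E$. Let $\rho y_a$ be the number of pairs that contain $a$. In case (C), $y_a$ takes two values $y$ and $1/y$. In case (W), put $y=y_a=1$. Set $E_+=y^{1/2}+y^{-1/2}$. We use two published results on matrices of independent signs, stated in this normalization.

*The local law* [Erdős, Yau and Yin (2012), in the form of Schnelli and Xu (2022), Theorem 2.2, for (W); Knowles and Yin (2017), Section 3, for (C)]. If $\omega$ is nonrandom and $|\omega-E_+|\asymp|\operatorname{Im}\omega|\asymp\eta$, then with probability $1-O(1/n)$,
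$$\max_{a,b}\bigl|((\omega-W)^{-1})_{ab}-y_a^{1/2}I_{\{a=b\}}\bigr|\le n^{-1/3+\varepsilon/2}. \tag{6.1}$$

*The Tracy–Widom law with a rate* [Schnelli and Xu (2022), Theorem 1.3, for (W); Schnelli and Xu (2023) for (C)]. For fixed $x_0$,
$$\sup_{x\ge x_0}\bigl|P\bigl(2\tau(\lambda_{\max}(W)/E_+-1)\le x\bigr)-F_1(x)\bigr|=O(n^{-1/4}). \tag{6.2}$$

Put $t=\bar v\sqrt\rho=1+O(n^{-2/5})$. Because $v_e^2$ is constant,
$$(1-\bar v^2)H(\mathbf v)=\operatorname{diag}(\alpha_a)-tW,\qquad\alpha_a=1+y_at^2-\bar v^2.$$
Let $\alpha,\alpha'$ be the two values of $\alpha_a$, which coincide in case (W). Then
$$\alpha\alpha'/t^2=E_+^2+O(n^{-4/5}),\qquad\alpha+\alpha'=E_+^2+O(n^{-2/5}).$$

The number $\lambda=(1-\bar v^2)\lambda_{\min}(H(\mathbf v))$ is the smaller root of $(\alpha-\lambda)(\alpha'-\lambda)=t^2\lambda_{\max}^2(W)$. Hence $-\lambda$ increases with $\lambda_{\max}(W)$. When $|\lambda_{\max}(W)-E_+|\le n^{-3/5}$,
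$$-\lambda=2(\lambda_{\max}(W)/E_+-1)+O(n^{-4/5}).$$
So (4.3) follows from (6.2).

Finally put $z=\mathrm i(1-\bar v^2)\eta$ and $\omega=\{(\alpha-z)(\alpha'-z)\}^{1/2}/t$. Then $|\omega-E_+|\asymp|\operatorname{Im}\omega|\asymp\eta$, and
$$(1-\bar v^2)(H(\mathbf v)-\mathrm i\eta)=t\,\Gamma(\omega-W)\Gamma.$$
Here $\Gamma$ is diagonal, with $\Gamma_{aa}^2=(\alpha_a-z)/(t\omega)=y_a^{1/2}+O(n^{-2/5})$. The bound on the resolvent now follows from (6.1). □

## 7. Proof of Proposition 4.2

We first expand our four statistics in one weight, then sum the errors over $\mathcal E$, and finally interpolate.

For a matrix $H$ and a pair $e=\{i,j\}$, put $r=r_{ij}$, $\gamma=g_{ij}+2r$ and
$$\pi_a=g_{ai}s_j+g_{aj}s_i,\qquad\bar\pi_a=g_{ai}u_j+g_{aj}u_i,\qquad q_a=\Lambda g_{ai}g_{aj},$$
$$\kappa^p=\frac1n\sum_a(s_a^{4-p}\pi_a^p+\pi_a^4),\qquad q^p=\frac1n\sum_as_a^{4-2p}q_a^p,\qquad\xi=\kappa+q,$$
$$P_1=\frac1n\sum_am_a\bar\pi_a^p,\qquad P_2=\frac1{nL}\sum_a(u_a^{4-p}\bar\pi_a^p+\pi_a^4).$$
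On $\mathcal G_3$ we have $P_1+P_2\lesssim\xi^p$. Hölder's inequality with the weights $s_a^4/n$ gives
$$\frac1n\sum_as_a^{4-k-2l}\pi_a^kq_a^l\lesssim\kappa^kq^l\qquad\text{for }k+l\le3. \tag{7.1}$$
Let $F(w)$ be the value of $(Y_1,Y_2/L,Z_*,Z_x)$ at $H+h_e(w)$.

**LEMMA 7.1.** *Let $H\in\mathcal G_2$. For $|w|<1$ with $|w|\gamma\le1-\vartheta$,*
$$F(w)=F(0)+\sum_{k=1}^3(a_k+b_k)w^k+(R_1(w),R_2(w),0,0)+R'(w).$$
*The leading terms satisfy*
$$|a_k|\lesssim\xi^k,\qquad|a_k|^{1/k}\le A(P_1^{1/p}+P_2^{1/p}+P_2^{1/4}),$$
$$|R_l(w)|\le AP_l|w|^p,\qquad R_1(w)+R_1(-w)\le2P_1|w|^p. \tag{7.2}$$
*The other terms satisfy*
$$|b_1|\lesssim q+r,\qquad|b_2|\lesssim q^2+\gamma(\xi+r),\qquad|b_3|\lesssim q\xi^2+\gamma(\xi+r)(\gamma+\xi),$$
$$|R'(w)|\lesssim w^4\gamma(\xi+r)(\gamma+\xi)^2+|w|^5\gamma\xi^p .$$

**PROOF.** Factor $\Delta=(1-w\mu_+)(1-w\mu_-)$, where $\mu_\pm=K_{ij}\pm(K_{ii}K_{jj})^{1/2}$. By (5.3), $|\mu_\pm|\le\gamma$ and $|\operatorname{Im}\mu_\pm|\le2r$ at each of $\mathrm i\eta,\zeta_1,\zeta_2$.

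*The counts.* By (5.2), Lemma 5.3 and continuity in $w$, the increment of $Z_x$ is $\pi^{-1}\operatorname{Im}\{\log\Delta(\zeta_2)-2\log\Delta(\zeta_1)\}$, where $\log\Delta=-\sum_k(\mu_+^k+\mu_-^k)w^k/k$. Its $k$th coefficient is at most $Ar\gamma^{k-1}$. We put this increment, and that of $Z_*$, into the $b_k$ and $R'$.

*The leading terms.* Let $y_a=\Lambda K_{aa}$. From $|K_{aa}|\le s_a^2/\Lambda$ we get
$$\|M_a\|\le\bar\pi_a\le\pi_a,\qquad\|N_a\|\le\gamma\pi_a,\qquad\Lambda|M_{aa}|\le2q_a,\qquad\Lambda|N_{aa}|\le\pi_a^2.$$
Define $a_k$, $R_1$ and $R_2$ by the cubic Taylor expansions of
$$\frac1n\sum_am_a\|G_a+wM_a\|^p\qquad\text{and}\qquad\frac1{nL}\sum_a\bigl(\|G_a+wM_a\|^4+|y_a+w^2\Lambda N_{aa}|^2\bigr).$$
Lemma 5.4 gives (7.2), and (7.1) gives $|a_k|\lesssim\xi^k$. For the second bound on $a_k$, use Hölder's inequality with the weights $m_au_a^p/n$ and $u_a^4/(nL)$, whose total masses are at most $A$. The diagonal terms contribute only to $a_2$, and by the Cauchy–Schwarz inequality they contribute at most $AP_2^{1/2}$.

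*Corrections to the rows.* The series for $t_1/w$ and $t_2/w^2$ start with $1$. For $k\le3$, their $k$th coefficients are $O(\gamma^k)$, and their tails from order $k$ on are $O(|\gamma w|^k)$. So by (5.7) the new row is $G_a+wM_a+\mathbf d$, where
$$\mathbf d=w^2\mathbf d_2+w^3\mathbf d_3+O(w^4\gamma^3\pi_a),\qquad\|\mathbf d_k\|\lesssim\gamma^{k-1}\pi_a,\qquad\|\mathbf d\|\lesssim w^2\gamma\pi_a.$$
Let $Q$ be either function of Lemma 5.4, and put $\tilde s=s_a+|w|\pi_a$. Since $s_a\gtrsim1$,
$$\begin{aligned}&Q(G_a+wM_a+\mathbf d)-Q(G_a+wM_a)\\&\quad=Q'(G_a)\mathbf d+wQ''(G_a)(M_a,\mathbf d)+O(\tilde sw^2\pi_a^2\|\mathbf d\|+\tilde s^2\|\mathbf d\|^2).\end{aligned}$$
The coefficients of $w^2$ and $w^3$ are $O(s_a^3\gamma\pi_a)$ and $O(s_a^3\gamma^2\pi_a+s_a^2\gamma\pi_a^2)$. The remainder is
$$O(w^4)\,(s_a^3\gamma^3\pi_a+s_a^2\gamma^2\pi_a^2+s_a\gamma\pi_a^3+|w|\gamma\pi_a^4).$$

*Corrections to the diagonal.* The new value of $y_a$ is $y_a+w^2\Lambda N_{aa}+d$, where $d=t_1\Lambda M_{aa}+(t_2-w^2)\Lambda N_{aa}$. Expand the square. The terms that contain $d$ have coefficients of $w,w^2,w^3$ of the orders
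$$s_a^2q_a,\qquad s_a^2\gamma q_a+q_a^2,\qquad s_a^2(\gamma^2q_a+\gamma\pi_a^2)+q_a\pi_a^2+\gamma q_a^2.$$
Their remainder is
$$O(w^4)\,\{s_a^2(\gamma^3q_a+\gamma^2\pi_a^2)+\gamma q_a\pi_a^2+\gamma^2q_a^2+|w|\gamma\pi_a^4\}.$$

Average both corrections over $a$, using (7.1) and $n^{-1}\sum\pi_a^4\le\xi^p$. This gives the bounds on $b_k$ and $R'$. □

Call a pair *far* if $\gamma\le2n^{-\varepsilon^2}$ and *near* if $\gamma\ge n^{-\varepsilon^2}/2$. The overlap of the two classes leaves room for Lemma 5.2. Put
$$\Omega=\gamma^4+\gamma^{4-p}\xi^p+(q\xi^2)^{p/3}+P_1^{4/p}.$$

**LEMMA 7.2.** *Let $H\in\mathcal G_3$. With sums taken over $e\in\mathcal E$,*
$$\sum\xi^p\lesssim n,\qquad\sum(\gamma+\xi)^3\lesssim n^{1+27\varepsilon}, \tag{7.3}$$
$$\sum P_1\le\rho Y_1^2+O(n^{1-c}),\qquad\sum P_2\le AnY_2/L, \tag{7.4}$$
$$\sum_{\rm far}\Omega\lesssim n^{1-c},\qquad\sum_{\rm near}(\xi+r)(\gamma+\xi)\lesssim n^{1-c}, \tag{7.5}$$
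$$\#\{e:\gamma\ge1/2\}\le An,\qquad\sum_{\gamma>1+\vartheta/2}\gamma^2\lesssim n^{1-c}. \tag{7.6}$$

**PROOF.** Summing over $i$ and $j$ with the help of (5.5), we find
$$\sum g_{ij}^p\le An,\qquad\sum\kappa^p\lesssim n,\qquad\sum q^p\lesssim n^{1-p\varepsilon},$$
$$\sum r^3\lesssim n^{1+27\varepsilon},\qquad\sum r^4\lesssim n^{3/4}. \tag{7.7}$$
These bounds give the first part of (7.6) and, by Hölder's inequality, (7.3). In the same way,
$$\sum P_2\le\frac A{nL}\Bigl(\sum_au_a^4\sum_ju_j^p+\sum_{a,i}g_{ai}^4\sum_js_j^4\Bigr)\le AnY_2/L.$$

Call an index $i$ *heavy* if $s_i>n^{\varepsilon/4}$. Then
$$\sum_{i\ \rm heavy}s_i^p\lesssim n^{1-(4-p)\varepsilon/4}. \tag{7.8}$$

To bound $\sum P_1$, apply the inequality
$$(y+y')^p\le y^p+y'^p+Ayy'(y+y')^{p-2}$$
with $y=g_{ai}u_j$ and $y'=g_{aj}u_i$. By (5.5) and (5.1), the first two terms contribute at most
$$(1+O(n^{-c}))\frac2n\sum_{\{i,j\}\in\mathcal E}u_i^pu_j^p\le(1+O(n^{-c}))\rho Y_1^2.$$
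By Hölder's inequality, the third term contributes $O(n^{1-c})$ provided that
$$\sum_i(g_{ai}u_i)^{p/2}\lesssim n^{1/2-c}s_a^{p/2}.$$
For heavy $i$, this follows from (7.8) and the Cauchy–Schwarz inequality. By (5.5), the other indices contribute at most
$$n^{p\varepsilon/8}n^{1-p/4}\Bigl(\sum_ig_{ai}^2\Bigr)^{p/4}\lesssim n^{1/2-p\varepsilon/8}s_a^{p/2}.$$
This proves (7.4).

On far pairs, $\gamma^{4-p}\lesssim n^{-c}$. Also $s_is_j\le\Lambda$ there, so $P_1\lesssim(u_iu_j)^p/n\le n^{-p\varepsilon}$. The first part of (7.5) now follows from (7.7), (7.4) and Hölder's inequality.

On near pairs, $1+\gamma^2\lesssim n^{4\varepsilon^2}(g_{ij}^p+r^4)$. Let $\mathcal H$ be the set of near pairs that contain a heavy index. By (7.7) and (7.8),
$$\sum_{\rm near}(1+\gamma^2)\lesssim n^{1+4\varepsilon^2},\qquad\sum_{\mathcal H}(1+\gamma^2)\lesssim n^{1-\varepsilon/5}. \tag{7.9}$$
By (5.4), every pair with $\gamma>1+\vartheta/2$ lies in $\mathcal H$. This completes the proof of (7.6).

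Hölder's inequality and (7.3) give $\sum_{\mathcal H}(\xi+r)^2\lesssim n^{1-\varepsilon/15}$. For a pair without a heavy index, $\kappa+r\lesssim n^{-1/5}$, and since $g_{ai}g_{aj}\lesssim s_a^2$,
$$q^p\lesssim n^{-p\varepsilon}\sum_ag_{ai}^2g_{aj}^2\lesssim n^{-p\varepsilon}s_i^2s_j^2\le n^{-2\varepsilon}.$$
Hence $\sum_{\rm near}(\xi+r)^2\lesssim n^{1-\varepsilon/15}$. The second part of (7.5) follows from this bound, (7.9) and the Cauchy–Schwarz inequality. □

We can now prove the proposition.

*Step 1. The test function.* Let
$$y(\theta)=\{1-\beta-(1-2\beta)\theta\}^{-1},\qquad0\le\theta\le1.$$
Then $y(0)\ge1+\beta$, $y(1)=1/\beta$ and $y'=(1-2\beta)y^2$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\chi_0(z)$ be one of $\chi(4z)$, $1-\chi(4z)$ and $1$. Define
$$\Phi_\theta(H)=\Psi_\theta(Y_1,Y_2/L,Z_*,Z_x)=\chi\Bigl(2+\frac{2(Y_1-y(\theta))}\beta\Bigr)\chi(Y_2/L)\,\chi(16Z_*)\,\chi_0(Z_x).$$
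This function vanishes outside $\mathcal G_1$. Write $\Psi'\le0$ for the derivative of $\Psi_\theta$ in its first argument. Then $\partial_\theta\Phi_\theta=y'(\theta)|\Psi'|$.

Let $H^\theta=H(\mathbf w^\theta)$, where the weights $w_e^\theta$ are independent. Each has the law of $w$ with probability $\theta$ and the law of $v$ otherwise. Let $H^e=H^\theta-h_e(w_e^\theta)$. With $w$ and $v$ independent of $H^e$,
$$\frac d{d\theta}E\Phi_\theta(H^\theta)=y'(\theta)E|\Psi'(H^\theta)|+\sum_eE\,I_e, \tag{7.10}$$
where
$$I_e=E\{\Phi_\theta(H^e+h_e(w))-\Phi_\theta(H^e+h_e(v))\mid H^e\}.$$

*Step 2. A lower bound for $I_e$.* If $H^e\notin\mathcal G_2$, then $H^e+h_e(v)\notin\mathcal G_1$ by Lemma 5.2. So $I_e\ge0$ in this case.

Suppose that $H^e\in\mathcal G_2$. Compute all parameters from $(H^e,e)$, and write $\Phi(w)=\Phi_\theta(H^e+h_e(w))$.

First let $\gamma>n^{-\varepsilon^2}$. We have $|\Phi'(0)|\lesssim\xi+r$, and for all $|w|<1$,
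$$|\Phi(w)-\Phi(0)-\Phi'(0)w|\le I_{\{|w|\gamma>1-\vartheta\}}+O\bigl((\xi+r)(\gamma+\xi)w^2\bigr).$$
This follows from Lemma 7.1 if $|w|\gamma\le1-\vartheta$ and $|w|\xi\le1$, and from $0\le\Phi\le1$ otherwise. Since $Ew=Ev$ and $|v|\gamma=o(1)$,
$$\begin{aligned}-I_e\le{}&O(n^{-1})\bigl\{(\xi+r)(\gamma+\xi)+\gamma^2I_{\{\gamma>1+\vartheta\}}\bigr\}\\&+I_{\{\gamma\ge3/4\}}P(|w|>1-2\vartheta).\end{aligned} \tag{7.11}$$

Now let $\gamma\le n^{-\varepsilon^2}$. Lemma 7.1 then holds for all $|w|<1$. Note that $\gamma^l\xi^{4-l}\le\gamma^4+\gamma^{4-p}\xi^p$ for $1\le l\le4$. Hence $|R'(w)|\lesssim\Omega|w|^p$, and Lemma 5.5 applies with
$$a=A(P_1^{1/p}+P_2^{1/p}+P_2^{1/4})+O\bigl(\{\gamma(\gamma+\xi)^2+q\xi^2\}^{1/3}\bigr),$$
$$b=A(P_1+P_2)+O(\Omega).$$
We obtain
$$|\Phi(w)-\Pi(w)-\Psi'R_1(w)|\le|w|^p\{AP_2+O(\Omega)\},$$
where $\Pi$ is a cubic polynomial with leading coefficient $O((\gamma+\xi)^3)$.

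Under (a), the first two moments of $w$ and $v$ agree and $E|v|^3\le E|w|^3$. Therefore
$$-I_e\lesssim n^{-1-\delta/2}\{(\gamma+\xi)^3+\xi^p+\Omega\}. \tag{7.12}$$
Under (b), three moments agree. By symmetry, (7.2) and (4.2),
$$-I_e\le\frac{1-3\beta}\rho|\Psi'|P_1+\frac{AP_2+O(\Omega)}n+O(n^{-3/2})P_1. \tag{7.13}$$

*Step 3. Summation.* The bounds of Step 2 involve a different matrix for each $e$, so we transfer them to $H^\theta$. The event $\{|w_e^\theta|\le n^{-9/20}\}$ is independent of $H^e$ and has probability $1-O(n^{-1/10})$. We may restrict the expectations of the right sides of (7.11)–(7.13) to this event, at the cost of a factor $1+O(n^{-1/10})$.

On this event Lemma 5.2 applies. It shows that $H^\theta\in\mathcal G_3$, that the parameters of $(H^e,e)$ and $(H^\theta,e)$ agree up to factors $1+O(n^{-c})$, and that the two values of $\Psi'$ differ by $O(n^{-c})$. We can therefore sum over $e$ by Lemma 7.2.

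Under (a), take $L=2$ and $\vartheta=1/4$. Since $27\varepsilon<\delta/2$ and $nP(|w|>1/2)=O(n^{-\delta/2})$, the derivative (7.10) is at least $-O(n^{-c})$.

Under (b), the derivative is at least
$$\begin{aligned}&E|\Psi'(H^\theta)|\{(1-2\beta)y^2(\theta)-(1-3\beta)Y_1^2\}\\&\quad-AE\,\frac{Y_2}LI_{\{Y_2\le6L\}}-AnP(|w|>1-2\vartheta)-O(n^{-c}).\end{aligned}$$
The first term is nonnegative, because $\Psi'=0$ when $Y_1\ge y(\theta)$. For the second term, observe that
$$\sum_{l=1}^k2^{-l}Y_2I_{\{Y_2\le6\cdot2^l\}}\le12.$$
Since $A$ does not depend on $L$, integration over $\theta$ shows that for some $L\in\{2,4,\dots,2^k\}$,
$$E\Phi_1(H(\mathbf w))\ge E\Phi_0(H(\mathbf v))-A/k-AnP(|w|>1-2\vartheta)-O(n^{-c}). \tag{7.14}$$
The constant in the last term may depend on $k$ and $\vartheta$. By (b), the total error vanishes if we let $n\to\infty$ first, and then $k\to\infty$ and $\vartheta\downarrow0$. Under (a), (7.14) holds with total error $O(n^{-c})$.

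*Step 4. Conclusion.* By Proposition 4.1 and Lemma 5.1(i), with probability $1-O(n^{-c})$ the matrix $H(\mathbf v)$ satisfies
$$Y_1=1+o(1),\qquad Y_2\le1+o(1),\qquad Z_*=o(1).$$
On this event $\Phi_0(H(\mathbf v))=\chi_0(Z_x)$. We now apply Lemma 5.1(i) to both sides of (7.14).

Take $\chi_0(z)=\chi(4z)$. Then $\Phi_1(H(\mathbf w))\le I_{\{\ell(\mathbf w)>x\}}$, while on the event above $\Phi_0(H(\mathbf v))\ge I_{\{\ell(\mathbf v)\ge x+n^{-\varepsilon}\}}$. This proves (4.4).

The choice $\chi_0(z)=1-\chi(4z)$ proves (4.5) in the same way.

Finally, the choice $\chi_0=1$ shows that for $H(\mathbf w)$ we have $Y_2=O_P(1)$ and $P(Z_*\le1/8)\to1$. This gives (4.6). □
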